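\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\sgn}{sgn}

\title{One-Sample Estimation of High-Dimensional\\ Kronecker-Structured Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
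A single input--output pair does not identify a Kronecker product of two matrices. We show that one pair is enough, in polynomial time, as soon as there are three factors. Let the coefficient matrix be a nondegenerate sum of $K$ Kronecker products of $m\geq3$ matrices of size $d\times d$, observed through one Gaussian predictor. For every fixed $K$ and every fixed noise level $\sigma$, however large, a two-stage estimator attains squared Frobenius error at most $(1+o(1))mK\sigma^2d^2$. This is the minimax error, including the constant, and recovery is exact without noise. The noise needs only a finite variance. In particular, orthogonal isomorphism of Gaussian tensors can be solved in polynomial time at every constant correlation. The first stage turns the one observation into superexponentially many nearly independent bilinear regressions, indexed by edge-colored graphs. It uses polynomials of degree $O((1+\sigma)^{4/(m-2)})$, and we prove that polynomials of smaller order of degree cannot even detect the signal.
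\end{abstract}

\section{Introduction}

\subsection{Kronecker Structure and the Initialization Barrier}

When both the predictor and the response are arrays, the regression $y=\Theta_*x+e$ is commonly made tractable by taking $\Theta_*$ to be a short sum of Kronecker products, with one factor for each mode. Bilinear regression, multilinear tensor regression \citep{hoff} and tensor autoregression \citep{lixiao} all have this form.

Estimation usually proceeds in two stages. A preliminary estimate is computed without using the Kronecker structure, and a local method then refines the factors. \citet{source} follow this plan for two factors, with a local method designed to be insensitive to the scaling of the factors, and they propose multi-way decompositions as a next step. For dense $d\times d$ factors, their guarantee for the bilinear model asks for at least of order $d^2\log d$ observations.

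Counting parameters suggests that far less should do. With $m$ modes and $K$ terms there are about $mKd^2$ unknowns, while one observation supplies $d^m$ equations. For $m\geq3$, one observation is therefore ample. The obstacle is the first stage. Even if $K=1$ and the factors are orthogonal, one must find $m$ rotations that carry one random tensor to a noisy copy of another. This is a noisy tensor isomorphism problem, and there are no replicates to average over.

\subsection{Contributions}

We remove this obstacle, in three parts.
\begin{itemize}
\item[1.] \textit{Initialization from One Observation.} We recover the span of the factors in each mode in polynomial time, for any fixed number of terms and any fixed signal-to-noise ratio (Theorem \ref{thm:init}). The factors may be dense and singular. The terms need not be orthogonal or generic.
\item[2.] \textit{Exact Minimax Error.} A convex least-squares program, run on the same observation, attains the minimax error $mK\sigma^2d^2$ (Theorems \ref{thm:local}--\ref{thm:minimax}). Without noise, one matrix--vector product determines $\Theta_*$.
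\item[3.] \textit{The Computational Price of Noise.} Noise affects only the exponent of the running time, which is $O((1+\sigma)^{4/(m-2)})$. A low-degree lower bound has the same order (Theorem \ref{thm:degree}).
\end{itemize}

\subsection{Related Literature}

\textit{Kronecker-Structured Estimation.} The theory of \citet{lixiao}, \citet{chentang} and \citet{source} lets the number of observations grow; see Table \ref{tab}. \citet{amsel} bound the number of matrix--vector products needed to learn a general matrix family in terms of its covering number.

\textit{Tensor Isomorphism and Graph Matching.} \citet{chizewer} study orthogonal and unitary isomorphism of random three-way tensors. We know of no earlier polynomial-time algorithm for that problem which tolerates noise as large as the signal. For matrices matched by a permutation, \citet{dingli} handle any constant correlation. The idea of aggregating many weakly correlated graph statistics comes from graph matching \citep{barak,mao}.

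\textit{Tensor Networks.} Spectral methods built from tensor networks are developed by \citet{moitrawein}, and \citet{kmw} use graph invariants for low-degree analysis. In tensor PCA, a higher degree compensates for a weaker signal \citep{wem}, and a constant factor in signal strength costs only polynomial time \citep{kotharixu,li}. Our trade-off is analogous, but here the unknown signal also determines the covariance of the response. The loop counts that control this effect appear in the theory of random tensors \citep{gjs}. Our use of a semidefinite program to absorb small Frobenius errors follows \citet{gv}.

\begin{table}[t]
\centering
\caption{Settings covered by related work and by this article.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Factors & Terms & Observations\\
\midrule
\citet{source}, bilinear model & two & one & growing\\
\citet{chentang} & two & several & growing\\
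\citet{lixiao} & several & several & growing\\
\citet{chizewer} & three, orthogonal & one & one\\
This article & three or more & several & one\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Outline}

Vectors $x,y\in\R^{d^m}$ are identified with $m$-way tensors $X,Y$, and $X_{(j)}$ is the $d\times d^{m-1}$ unfolding along mode $j$. Vectorization is by rows, so that $(S\otimes S')\vc(A)=\vc(SAS'^\top)$. Positive constants $c,C$ depend only on $m$, $K$ and the parameter $\mu$ below. Except in Appendix \ref{app:signal}, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed, uniformly over the model. We work with real arithmetic and treat convex programs as solved exactly. Each can be solved to accuracy $\epsilon$ in time polynomial in its size and $\log(1/\epsilon)$.

Section \ref{sec:init} develops the initialization and Section \ref{sec:local} the refinement. Section \ref{sec:main} gives the main theorem and the lower bounds, and Section \ref{sec:disc} concludes. Proofs are in the appendices.

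\section{Graph Moment Initialization}\label{sec:init}

\subsection{Problem Formulation and Scaling Ambiguity}

Fix $m\geq3$. We observe one pair $(x,y)$ satisfying
\begin{equation}\label{eq:model}
y=\Theta_*x+e,\qquad
\Theta_*=\sum_{k_1,\dots,k_m=1}^K\cC_{k_1\dots k_m}\,A_{1k_1}\otimes\cdots\otimes A_{mk_m},
\end{equation}
where $A_{jk}\in\R^{d\times d}$. A diagonal core $\cC$ gives a sum of $K$ Kronecker products. The factors in each mode can be mixed by any invertible $K\times K$ matrix if the core is changed accordingly. We use this freedom to make
\[
U_j=d^{-1/2}[\vc(A_{j1}),\dots,\vc(A_{jK})]\in\R^{d^2\times K}
\]
have orthonormal columns.

\begin{assumption}[Nondegeneracy]\label{as:signal}
For all $j$ and $k$, $\|A_{jk}\|_\op\leq\mu$ and $\sigma_{\min}(\cC_{(j)})\geq1/\mu$. Moreover $\|\cC\|_\F\leq1$.
\end{assumption}

\begin{assumption}[Predictor and Noise]\label{as:data}
We have $x\sim N(0,I)$ and $e=\sigma\xi$ with $0\leq\sigma\leq\bar\sigma$. The entries of $\xi$ are independent of each other and of $x$, centered, and of variance at most one. Their laws belong to a fixed family with uniformly integrable squares.
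\end{assumption}

The constants $K$, $\mu$ and $\bar\sigma$ are arbitrary and known. Since $\|\Theta_*\|_\F^2=d^m\|\cC\|_\F^2$, the signal-to-noise ratio may be any positive constant. The bound on $\|A_{jk}\|_\op$ says that the factors have stable rank proportional to $d$. Independent copies of any centered variable with unit variance satisfy the condition on $\xi$.

\subsection{Motivation: The Failure of Two Factors}

Suppose for a moment that $m=2$ and $Y=O_1XO_2^\top$, with independent Haar orthogonal $O_1,O_2$. Let $X=U\Sigma V^\top$ be a singular value decomposition and let $S$ be a diagonal sign matrix. The pair $(O_1USU^\top,O_2VSV^\top)$ has the same law and produces the same data. If $|\tr S|\leq1$, the two Kronecker products are nearly orthogonal. Thus consistent estimation is impossible, even without noise.

The following heuristic explains why a third mode helps. Let $Y$ be a rotated copy of $X$ with correlation $\rho$. Contract $s$ copies of a tensor along the edges of a graph $\Gamma$, leaving two indices of mode one free. This gives matrices with
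\[
M_\Gamma(Y)\approx\rho^sO_1M_\Gamma(X)O_1^\top+\text{noise}.
\]
Each graph therefore supplies one observation of a bilinear regression with squared correlation $\rho^{2s}$. Up to exponential factors, there are $s^{(m-2)s/2}$ graphs. For $m\geq3$ this outgrows $\rho^{-2s}$, whatever the value of $\rho$.

Two difficulties arise in model \eqref{eq:model}. The copies of $Y$ are correlated with each other through an unknown covariance, and for some graphs this effect swamps the signal. Also, when $K>1$, the signal carried by a graph can cancel. We need a family of graphs that avoids both problems.

\subsection{Algorithm: Contraction, Projection, and Aggregation}

An \emph{open graph} has an even number $s$ of vertices, each with one half-edge of every color $1,\dots,m$. The half-edges of color one at two distinguished vertices, the first and second \emph{roots}, are left free and are called \emph{legs}. All other half-edges are joined in pairs of equal color. There are $ms/2-1$ edges. Isomorphisms preserve the colors and each root.

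A \emph{pairing} of size $k$ is a set of $k$ disjoint pairs of vertices. A \emph{loop} of the pairing is a cycle that alternates between its pairs and edges of a single color. An edge joining the two vertices of a pair is a loop with one edge.

\begin{definition}[Admissible Graphs]
An open graph is admissible if it is simple, connected and bridgeless, and every pairing of size $k\geq1$ has fewer than $mk/2$ loops. Let $\cG_s$ be the set of isomorphism classes of admissible graphs with $s$ vertices.
\end{definition}

A color-preserving automorphism of a connected graph that fixes a vertex is the identity. Counting labeled graphs therefore gives
\begin{equation}\label{eq:L}
|\cG_s|\leq L_s:=\frac{(s-3)!!\,\{(s-1)!!\}^{m-1}}{(s-2)!},\qquad
c^s\leq\frac{L_s}{s^{(m-2)s/2}}\leq C^s.
\end{equation}

\textbf{Step 1: Contraction.} For a tensor $Z$, define the $d\times d$ matrix
\[
M_\Gamma(Z)_{ab}=d^{-ms/4}\sum_{\iota}\prod_{v}Z_{\iota(v)}.
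\]
Here $\iota$ assigns distinct labels in $[d]$ to the edges, the two legs have labels $a$ and $b$, and $\iota(v)\in[d]^m$ lists the labels at $v$ in the order of the colors. For a sign vector $w\in\{\pm1\}^{\cG_s}$, put
\[
H_w=L_s^{-1}\sum_{\Gamma\in\cG_s}w_\Gamma\,M_\Gamma(Y)\otimes M_\Gamma(X).
\]
Let $N_\Gamma\in\R^{K\times K}$ be obtained by placing $\cC$ at every vertex and summing over all edge labels in $[K]$, distinct or not. Then $H_w$ estimates $U_1N_wU_1^\top$, where $N_w=L_s^{-1}\sum_\Gamma w_\Gamma N_\Gamma$. The Frobenius norm is submultiplicative under contraction of two tensors, so $\|N_\Gamma\|_\F\leq1$ and $\|N_w\|_\F\leq1$.

\textbf{Step 2: Projection.} Call a matrix $F$ with columns $\vc(F_t)$ \emph{flat} if both $\sum_tF_tF_t^\top$ and $\sum_tF_t^\top F_t$ have norm at most $K\mu^2/d$. Set
\[
\cW=\{FF'^\top:F,F'\text{ flat}\},\qquad\|H\|_\cW=\max_{W\in\cW}\langle H,W\rangle.
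\]
The members of $\cW$ are the off-diagonal blocks of those positive semidefinite matrices whose diagonal blocks have both partial traces at most $K\mu^2I/d$. Hence $\cW$ is compact, convex and symmetric, and projecting onto it is a semidefinite program. It contains every $U_1N_wU_1^\top$.

\textbf{Step 3: Aggregation.} We look for one $K$-dimensional subspace that nearly contains the ranges of all the projected matrices. Algorithm \ref{alg} gives the details, with $C_0$ as in Proposition \ref{prop:signal} below. The number of sign vectors does not depend on $d$, so the running time is $O(d^{CD})$.

\begin{algorithm}[ht]
\caption{Graph Moment Initialization}\label{alg}
\textbf{Input}: $X$, $Y$, and an integer $D$.

\textbf{For} $j=1,\dots,m$, with mode $j$ in the role of mode one:
\begin{enumerate}
\item Form $H_w$ for every even $s\in[D,C_0D]$ and every $w\in\{\pm1\}^{\cG_s}$.
\item Compute the Frobenius projection $\widehat H_w$ of $H_w$ onto $\cW$.
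\item Let $\widehat P$ minimize $\max_{s,w}\|(I-P)\widehat H_w\|_\op$ subject to $0\preceq P\preceq I$ and $\tr P=K$.
\item Reshape the $K$ leading unit eigenvectors of $\widehat P$ into matrices, multiply them by $\sqrt d$, and clip their singular values at $\sqrt K\mu$. Call the results $B^0_{j1},\dots,B^0_{jK}$.
\end{enumerate}
\textbf{Return} $V^0_j=d^{-1/2}[\vc(B^0_{j1}),\dots,\vc(B^0_{jK})]$ for $j=1,\dots,m$.
\end{algorithm}

\subsection{Initialization Analysis}

The first proposition says that admissible graphs see every direction, at a strength that is at worst exponentially small. The second says that the error is superexponentially small.

\begin{proposition}[Signal]\label{prop:signal}
Under Assumption \ref{as:signal}, there are constants $c_0,C_0$ with the following property. For every $D\geq C_0$ and $u\in\R^K$, there are an even $s\in[D,C_0D]$ and $w\in\{\pm1\}^{\cG_s}$ such that $\|N_w^\top u\|_2\geq c_0^D\|u\|_2$.
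\end{proposition}

\begin{proposition}[Fluctuation]\label{prop:noise}
Under Assumptions \ref{as:signal} and \ref{as:data}, for every fixed even $s$,
\[
\E\max_{w\in\{\pm1\}^{\cG_s}}\|H_w-U_1N_wU_1^\top\|_\cW\leq\{C(1+\bar\sigma)\}^sL_s^{-1/2}+o(1).
\]
\end{proposition}

\begin{theorem}[Initialization]\label{thm:init}
Suppose Assumptions \ref{as:signal} and \ref{as:data} hold. For every $\epsilon>0$ there is $C_\epsilon=C_\epsilon(m,K,\mu)$ such that, if $D\geq C_\epsilon(1+\bar\sigma)^{4/(m-2)}$, then with probability at least $1-2^{-D}-o(1)$,
\begin{equation}\label{eq:init}
\max_j\min_{Q\in\mathrm O(K)}\|V_j^0-U_jQ\|_\F\leq\epsilon,\qquad\max_{j,k}\|B_{jk}^0\|_\op\leq\sqrt K\mu.
\end{equation}
\end{theorem}

\section{Convex Refinement}\label{sec:local}

Let $\vartheta=(\mathcal D,(B_{jk}))$ consist of a core and factors, and let $\Theta(\vartheta)$ be the matrix they define as in \eqref{eq:model}. Put $|\vartheta|^2=\|\mathcal D\|_\F^2+d^{-1}\sum_{j,k}\|B_{jk}\|_\F^2$. The starting point $\vartheta^0$ has factors $B^0_{jk}$ and core
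\[
\mathcal D^0_{k_1\dots k_m}=d^{-m}\langle y,(B^0_{1k_1}\otimes\cdots\otimes B^0_{mk_m})x\rangle.
\]
We remove the scaling ambiguity by linear constraints and work in the convex set
\[
\mathcal B=\big\{\vartheta:\ |\vartheta-\vartheta^0|\leq r,\ \|B_{jk}\|_\op\leq2\sqrt K\mu,\ \langle B_{jk}-B^0_{jk},B^0_{jl}\rangle=0\text{ for all }j,k,l\big\}.
\]
The estimator is $\widehat\Theta=\Theta(\widehat\vartheta)$, where $\widehat\vartheta$ minimizes $\mathcal L(\vartheta)=\|y-\Theta(\vartheta)x\|_2^2/(2d^m)$ over $\mathcal B$.

\begin{theorem}[Local Convexity and Error]\label{thm:local}
Under Assumptions \ref{as:signal} and \ref{as:data}, there are constants $r,\epsilon>0$, depending only on $(m,K,\mu)$, and an event of probability $1-o(1)$ on which the following holds for all initial factors satisfying \eqref{eq:init}. The loss $\mathcal L$ is $c$-strongly convex and $C$-smooth on $\mathcal B$, and
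\begin{equation}\label{eq:rate}
\|\widehat\Theta-\Theta_*\|_\F^2\leq(1+o(1))\,mK\sigma^2d^2.
\end{equation}
\end{theorem}

The event does not depend on the initial factors, so the observation can be used in both stages. Projected gradient descent converges to $\widehat\vartheta$ at a linear rate.

\section{Application to Kronecker-Structured Models}\label{sec:main}

\subsection{Multilinear Regression}

Theorems \ref{thm:init} and \ref{thm:local} combine to give the main result.

\begin{theorem}[One-Sample Estimation]\label{thm:main}
Suppose Assumptions \ref{as:signal} and \ref{as:data} hold and $D\geq C(1+\bar\sigma)^{4/(m-2)}$. From the single pair $(x,y)$, the two-stage estimator is computed in time $O(d^{CD})$ and satisfies \eqref{eq:rate} with probability at least $1-2^{-D}-o(1)$. If $\sigma=0$, it equals $\Theta_*$ on this event.
\end{theorem}

The relative error is of order $\sigma d^{1-m/2}$. It vanishes even if the regression explains only a tiny fixed fraction of the variance of the response.

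\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
Let $\mu\geq3\sqrt K$, $\sigma>0$ and $\xi\sim N(0,I)$. For every $\gamma\in(0,1)$,
\[
\inf_{\widetilde\Theta}\ \sup_{\Theta_*}\ \Pb\Big\{\|\widetilde\Theta-\Theta_*\|_\F^2\geq(1-\gamma)mK\sigma^2d^2\Big\}\longrightarrow1.
\]
The infimum is over all estimators. The supremum is over sums of $K$ Kronecker products that satisfy Assumption \ref{as:signal}.
\end{theorem}

\subsection{Noisy Tensor Isomorphism}

\begin{corollary}[Constant Correlation]\label{cor}
Fix $m\geq3$, $\rho\in(0,1]$ and $\delta>0$. Let
\[
y=\rho\,(O_1\otimes\cdots\otimes O_m)x+\sqrt{1-\rho^2}\,\xi,
\]
where $x,\xi$ are independent standard Gaussian tensors and the $O_j$ are arbitrary orthogonal matrices. A polynomial-time algorithm returns $\widehat O_1,\dots,\widehat O_m$ such that, with probability at least $1-\delta-o(1)$,
\[
\max_j\min_{\pm}\ d^{-1}\|\widehat O_j\pm O_j\|_\F^2\leq C(\rho^{-2}-1)\,d^{2-m}.
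\]
\end{corollary}

To see whether the degree must grow with the noise, let $\mathsf P$ be the law of $(x,y)$ in this model with independent Haar $O_j$. Let $\mathsf Q$ be the law of two independent standard Gaussian tensors.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:degree}
Suppose $\gamma:=2\rho^4D^{m-2}\leq1/2$. For every $d$ and every polynomial $f(x,y)$ of degree at most $2D$,
\[
(\E_{\mathsf P}f-\E_{\mathsf Q}f)^2\leq2\gamma\,\mathrm{Var}_{\mathsf Q}f.
\]
\end{theorem}

\begin{remark}[Optimality of the Degree]
Here $\rho^{-2}=1+\sigma^2$. Polynomials of degree much smaller than $(1+\sigma)^{4/(m-2)}$ cannot separate the model from pure noise. At a constant multiple of that degree, the statistics $H_w$ lead to a minimax estimator. Theorem \ref{thm:degree} concerns polynomial tests. It is not a lower bound against all algorithms.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

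With three or more modes, replication is needed neither to identify a Kronecker-structured matrix nor to compute a minimax estimate of it. Every fixed number of terms and every fixed noise level can be handled in polynomial time.

The procedure is not meant for practical use. Its running time has a large exponent, and a prefactor that is doubly exponential in $D$ up to a logarithm. We also assume an isotropic Gaussian predictor, whereas \citet{source} allow correlated and heavy-tailed ones. It remains open whether such predictors, or noise of infinite variance, can be handled from one observation.

\appendix

\section{Signal of Admissible Graphs}\label{app:signal}

\begin{proof}[Proof of Proposition \ref{prop:signal}]
Let $\|u\|_2=1$. We construct a random graph whose law is tilted so that it carries signal in direction $u$, and show that the tilt is too mild to destroy admissibility. Let $\ell$ be a large even integer and $n=K\ell$. Asymptotics in this proof refer to $\ell\to\infty$, uniformly in $\cC$ and $u$.

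\medskip\noindent\textit{Step 1.} (A determinant network)

Let $\varepsilon\in(\R^K)^{\otimes K}$ be the alternating tensor. Contract its $K$ modes with the first modes of $K$ copies of $\cC$. The resulting tensor $\mathcal T$ has modes indexed by $(j,k)$ with $2\leq j\leq m$ and $k\in[K]$. By the Cauchy--Binet formula,
\[
\|\mathcal T\|_\F^2=K!\det(\cC_{(1)}\cC_{(1)}^\top)\geq\mu^{-2K}.
\]
Let $\pi$ consist of a perfect matching $\pi_{jk}$ of $[\ell]$ for each such mode, and one more perfect matching $\pi_0$. Let $q(\pi)$ be the number obtained by contracting $\ell$ copies of $\mathcal T$ along the $\pi_{jk}$.

Group the copies of $\varepsilon$ in pairs according to $\pi_0$, and expand each pair by
\[
\varepsilon_{a_1\dots a_K}\varepsilon_{b_1\dots b_K}=\sum_{\tau\in S_K}\sgn(\tau)\prod_k1\{a_k=b_{\tau(k)}\}.
\]
This writes $q(\pi)$ as a signed sum of $(K!)^{\ell/2}$ contractions of $\cC$ along colored graphs on $[\ell]\times[K]$. In each of them, color $j\geq2$ joins $(v,k)$ to $(\pi_{jk}(v),k)$. Color one matches the \emph{group} $\{v\}\times[K]$ with the group $\{\pi_0(v)\}\times[K]$.

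Applying a matrix to one mode of $\varepsilon$, and summing over the choice of mode, multiplies $\varepsilon$ by the trace of that matrix. Do this with $uu^\top$ at the first copy of $\varepsilon$. Then $q(\pi)$ is a signed sum of $K(K!)^{\ell/2}$ numbers $u^\top N_\Lambda u$. Here $\Lambda$ is one of the above graphs with a marked edge of color one, and $N_\Lambda$ is defined by cutting that edge into two legs. We can therefore select $\Lambda=\Lambda(\pi)$ with
\begin{equation}\label{eq:select}
\|N_\Lambda^\top u\|_2\geq c^n|q(\pi)|.
\end{equation}

\medskip\noindent\textit{Step 2.} (Tilting)

Let $\Pb_0$ be the uniform law of $\pi$, and let $\Pb$ have density proportional to $q^2$ with respect to $\Pb_0$. The number $q^2$ is the contraction of $\ell$ copies of $\cS=\mathcal T\otimes\mathcal T$, whose modes have dimension $K^2$. We give $\cS$ an extra mode of dimension one for $\pi_0$.

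Let $\theta=(\theta_i)$ consist of independent uniform unit vectors, one for each mode $i$, and let $\cS(\theta)$ be the associated multilinear form. By Isserlis' formula, the average of all matchings of $2t$ indices in mode $i$ equals $r_i(2t)\,\E\theta_i^{\otimes2t}$. If the mode has dimension $p$, then
\[
r_i(2t)=\prod_{a=0}^{t-1}\frac{p+2a}{1+2a}.
\]
This is nondecreasing in $t$, and $r_i(2t-2)/r_i(2t)\to1$. Also $\|\cS(\theta)\|_{L^\ell}\geq\|\cS(\theta)\|_{L^2}\geq c\|\cS\|_\F$. It follows that $\E_0q^2\geq\E\cS(\theta)^\ell\geq c^\ell$. Hence, for a smaller $c$,
\begin{equation}\label{eq:large}
\Pb(|q|\geq c^n)=1-o(1).
\end{equation}

Let $J$ prescribe $t_i$ edges of the $i$th matching, touching $v$ points of $[\ell]$ in total. Let $F_J(\theta)$ be the contraction of the corresponding $v$ copies of $\cS$ along $J$, with $\theta$ on all other indices. Then $|F_J|\leq\|\cS\|_\F^v$. Averaging over the unprescribed edges gives
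\begin{equation}\label{eq:tilt}
\Pb(J\subset\pi)=\Pb_0(J\subset\pi)\prod_i\frac{r_i(\ell-2t_i)}{r_i(\ell)}\cdot\frac{\E[F_J(\theta)\cS(\theta)^{\ell-v}]}{\E\cS(\theta)^\ell}.
\end{equation}
By H\"older's inequality, the last ratio is at most $(\|\cS\|_\F/\|\cS(\theta)\|_{L^\ell})^v\leq C^v$. Moreover $\prod_{a=1}^t(\ell-2a+1)\geq(c\ell)^t$ for all $t\leq\ell/2$. Therefore
\begin{equation}\label{eq:spread0}
\Pb(J\subset\pi)\leq(C/\ell)^{|J|}.
\end{equation}

\medskip\noindent\textit{Step 3.} (Short cycles)

Let $Z$ count the cycles of length two, three or four in the multigraph formed by all matchings in $\pi$. We compute its $t$th factorial moment for fixed $t$. A union of distinct cycles that are not vertex-disjoint has more edges than vertices. By \eqref{eq:spread0}, such tuples contribute $O(1/\ell)$.

For disjoint cycles, $F_J$ factorizes. The region where $|\cS(\theta)|<\|\cS(\theta)\|_{L^2}/2$ contributes $O(2^{-\ell})$ to the last ratio in \eqref{eq:tilt}. Set $\psi=0$ on this region, and elsewhere set
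\[
\psi(\theta)=\sum_J\frac{F_J(\theta)}{|\mathrm{Aut}(J)|\,\cS(\theta)^{|J|}},
\]
where $J$ runs over the colored isomorphism types of short cycles. Then $|\psi|\leq C$, and the factorial moment is $\E_\nu\psi^t+o(1)$, where $\nu$ has density proportional to $\cS(\theta)^\ell$. Apply Bonferroni's inequality at a large fixed odd order $t_0$. For large $\ell$,
\begin{equation}\label{eq:girth}
\Pb(Z=0)\geq\E_\nu\sum_{t=0}^{t_0}\frac{(-\psi)^t}{t!}-o(1)\geq\tfrac12\exp(-C).
\end{equation}
Consecutive edges of a cycle in $\Lambda$ have different colors, so the cycle projects to a closed non-backtracking walk in $\pi$. Thus, when $Z=0$, the graph $\Lambda$ is simple and has no four-cycle.

\medskip\noindent\textit{Step 4.} (Loops)

Rename the vertices of $\Lambda$ by an independent uniform bijection with $[n]$. We claim that every set $J$ of colored edges on $[n]$ satisfies
\begin{equation}\label{eq:spread}
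\Pb(J\subset\Lambda)\leq(C/n)^{|J|}.
\end{equation}
We may assume that $J$ is a partial matching in each color. Order its $t_1$ edges of color one, and let $b$ count those that join the same two groups as an earlier one. Given the bijection, the event is either impossible or prescribes $|J|-b$ distinct edges of $\pi$. Expose the bijection one edge at a time. Once the first endpoint of the $a$th edge is placed, at most $K^2$ of the $n-2a+1$ free positions cause a repetition. Hence
\[
\E\,\ell^{b}\leq\prod_{a=1}^{t_1}\Big(1+\frac{K^2\ell}{n-2a+1}\Big)\leq C^{t_1},
\]
and \eqref{eq:spread} follows from \eqref{eq:spread0}.

Suppose $Z=0$ and some pairing of size $k$ has $f\geq mk/2$ loops, with $t$ edges in total. Since $\Lambda$ is simple, at most $k$ loops have one edge. So $t\geq2f-k\geq2k$. If $t=2k$, then every pair is an edge and some loop has two edges, which produces a four-cycle. Thus $t\geq2k+1$.

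There are at most $C^kn^{2k}k^{-k}$ pairings of size $k$. The loops of one color are specified by a subset of the pairs, their orientations, and a permutation of the subset with one cycle per loop. At most $2^aa^{a-b}$ permutations of $a$ points have $b$ cycles. Hence, for a given pairing, there are at most $C^kk^{t-f}$ systems of $f$ loops with $t$ edges. By \eqref{eq:spread}, the probability that $Z=0$ and such a pairing exists is at most
\begin{equation}\label{eq:loops}
\sum_{k,t,f}C^k(k/n)^{t-2k}k^{k-f}\leq\frac1n\sum_{k\geq1}C^kk^{-k/2}=O(1/n).
\end{equation}

\medskip\noindent\textit{Step 5.} (A large bridgeless piece)

Cut the marked edge of $\Lambda$. For a vertex set $S$, the number of half-edges of any one color that leave $S$, legs included, has the parity of $|S|$. A component, or one side of a bridge, is left by at most two colors. Since $m\geq3$, all these numbers are then even. It follows that the two roots lie in the same component, and that every bridge has color one and separates the roots.

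Let $\Gamma$ be the two-edge-connected component of the first root. Exactly two half-edges leave it: the first leg, and either a bridge or the second leg. So $\Gamma$ is a connected bridgeless open graph. Moreover $N_\Lambda=N_\Gamma N'$ with $\|N'\|_\op\leq1$, and so $\|N_\Gamma^\top u\|_2\geq\|N_\Lambda^\top u\|_2$.

If $\Lambda$ is simple, then $\Gamma$ has $s\geq4$ vertices, and its edges outnumber its vertices by $ms/2-1-s\geq s/4$. By \eqref{eq:spread}, the probability that $\Lambda$ contains an open graph with $4\leq s\leq\delta n$ is at most
\[
\sum_{4\leq s\leq\delta n}\binom ns s^{1+ms/2}(C/n)^{ms/2-1}\leq\sum_{4\leq s\leq\delta n}C^s(s/n)^{s/4}=o(1)
\]
for a small constant $\delta$. Combine this with \eqref{eq:select}, \eqref{eq:large}, \eqref{eq:girth} and \eqref{eq:loops}. With probability at least $c$, the graph $\Gamma$ is admissible, has between $\delta n$ and $n$ vertices, and satisfies $\|N_\Gamma^\top u\|_2\geq c^n$.

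\medskip\noindent\textit{Step 6.} (Counting)

Some size $s$ accounts for probability at least $c/n$. By \eqref{eq:spread}, a given isomorphism class of that size occurs in $\Lambda$ with probability at most $n^s(C/n)^{ms/2-1}$. In view of \eqref{eq:L}, at least $c^nL_s$ classes in $\cG_s$ therefore satisfy $\|N_\Gamma^\top u\|_2\geq c^n$. For some coordinate $k$, we have $L_s^{-1}\sum_\Gamma|(N_\Gamma^\top u)_k|\geq c^n$. Let $w_\Gamma$ be the sign of $(N_\Gamma^\top u)_k$. Taking for $\ell$ the least even integer with $\delta K\ell\geq D$ completes the proof.
\end{proof}

\section{Initialization Guarantees}

\subsection{Auxiliary Lemmas}

We use the following standard facts about Wick products of linear forms in $x$ \citep[Chapters 3 and 4]{janson}.
\begin{itemize}
\item An ordinary product is the sum, over all partial pairings of its factors, of the product of the paired covariances times the Wick product of the unpaired factors. For a product of two Wick products, only pairs with one factor from each occur.
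\item A Wick polynomial of degree $q$ with coefficient tensor $\mathcal A$ has second moment at most $q!\|\mathcal A\|_\F^2$, with equality if $\mathcal A$ is symmetric.
\item Conditioning on jointly Gaussian variables maps a Wick product to the Wick product of the conditional expectations. In particular, let $x=q^{-1/2}\sum_ix^i$ with independent standard Gaussian $x^i$. Then the Wick product of $l_1(x),\dots,l_q(x)$ equals $q^{q/2}\E[\prod_il_i(x^i)\mid x]$. We refer to this as decoupling.
\end{itemize}

\begin{lemma}[\citealp{ht}]\label{lem:ht}
Let $G_t$ be independent $d\times d$ matrices with independent standard Gaussian entries, and let $Z_t\in\R^{d\times d}$. Then
\[
\E\Big\|\sum_tZ_t\otimes G_t\Big\|_\op\leq C\sqrt d\,\max\Big\{\Big\|\sum_tZ_tZ_t^\top\Big\|_\op,\Big\|\sum_tZ_t^\top Z_t\Big\|_\op\Big\}^{1/2}.
\]
\end{lemma}

The original statement is for complex matrices. The real case follows by Jensen's inequality.

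\begin{lemma}[\citealp{hp,blnv}]\label{lem:nck}
Let $z^1,\dots,z^q$ be independent vectors with independent centered coordinates, each standard Gaussian or bounded by one. Let $H=\sum z^1_{i_1}\cdots z^q_{i_q}H_{i_1\dots i_q}$, with all dimensions at most $p$, where $p\geq2$. Then
\[
\E\|H\|_\op\leq C_q(\log p)^{q/2}\max_{I\subset[q]}\|H_{[I]}\|_\op.
\]
Here $H_{[I]}$ is the coefficient array viewed as a matrix, with the indices in $I$ joined to the row index and the others to the column index.
\end{lemma}

\begin{lemma}[De-scaling]\label{lem:weak}
For $d\times d$ matrices $S,S'$ and a $d^2\times d^2$ matrix $H$,
\[
\|H\|_\cW\leq C\|H\|_\op,\qquad\|S\otimes S'\|_\cW\leq Cd^{-1}\|S\|_\F\|S'\|_\F.
\]
For $G_t,Z_t$ as in Lemma \ref{lem:ht}, with $1\leq t\leq L\leq d$ and $z^2=\sum_t\|Z_t\|_\F^2$,
\[
\E\max_{w\in\{\pm1\}^L}\Big\|\sum_tw_tZ_t\otimes G_t\Big\|_\cW\leq Cz.
\]
\end{lemma}

\begin{proof}
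For flat $F$, both $\|(S\otimes I)F\|_\F$ and $\|(I\otimes S)F\|_\F$ are at most $Cd^{-1/2}\|S\|_\F$. The Cauchy--Schwarz inequality gives the first two bounds, and also
\begin{equation}\label{eq:descale}
\|(S\otimes I)H(S'\otimes I)\|_\cW\leq Cd^{-1}\|S\|_\F\|S'\|_\F\|H\|_\op.
\end{equation}
For $z>0$, take $S=(I+dz^{-2}\sum_tZ_tZ_t^\top)^{1/2}$ and $S'=(I+dz^{-2}\sum_tZ_t^\top Z_t)^{1/2}$. Both have squared Frobenius norm $2d$. For $\widetilde Z_t=S^{-1}Z_tS'^{-1}$, the maximum in Lemma \ref{lem:ht} is at most $z^2/d$. Hence $\|\sum_tw_t\widetilde Z_t\otimes G_t\|_\op$ has mean at most $Cz$ and is $z/\sqrt d$-Lipschitz in $(G_t)$. By Gaussian concentration, its maximum over $w$ has mean at most $Cz(1+\sqrt{L/d})$. Now apply \eqref{eq:descale}.
\end{proof}

Finally, we write $\xi=\xi'+\xi''$, where $\xi'$ is obtained by truncating each entry at $\log d$ and centering. The entries of $\xi'$ are bounded by $2\log d$ and have variance at most one. By uniform integrability, the entries of $\xi''$ have variance $o(1)$.

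\subsection{Fluctuation of Graph Moments}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
For a random matrix $T$, write $\|T\|_{L^2}=(\E\|T\|_\F^2)^{1/2}$. Recall that $O(\cdot)$ may depend on $s$, while $C$ may not.

\medskip\noindent\textit{Step 1.} (Networks)

Let $\Gamma\in\cG_s$ have $t$ edges, and let $\chi$ be a uniformly random map from $[d]$ to these edges. Let $M^\chi_\Gamma$ be the sum in which the label of each edge is restricted to its preimage under $\chi$. Then $M_\Gamma=t^t\,\E_\chi M^\chi_\Gamma$. The matrix $M_\Gamma^\chi$ is an unrestricted contraction with a coordinate projection on each edge.

Since $\Gamma$ is simple, no two vertices share both their edges of colors two and three. Different vertices of $M^\chi_\Gamma$ therefore use disjoint sets of tensor entries. In particular $M_\Gamma$ is multilinear in the entries of its argument, and $M_\Gamma(X)$ is a Wick polynomial.

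Substitute \eqref{eq:model} at each vertex that holds $Y$. We obtain $O(1)$ networks with $X$ or the noise at the vertices, and matrices of bounded operator norm on the edges and legs. Distinct noise vertices may be given independent copies of the noise. Pairing two Gaussian vertices deletes them and joins their half-edges color by color. The edges then merge into closed loops and into \emph{strands}, which are paths ending at legs or at surviving vertices. A loop contributes a trace, of size $O(d)$. The remaining coefficient tensor is the tensor product of one matrix per strand, each of operator norm $O(1)$ and Frobenius norm $O(\sqrt d)$. Before normalization, each term of a Wick expansion thus has $L^2$ norm
\begin{equation}\label{eq:network}
O\big(d^{\,\#\text{loops}+\#\text{strands}/2}\big).
\end{equation}

\medskip\noindent\textit{Step 2.} (Pairings within the response)

Let $M^\circ_\Gamma(Y)$ be the term of $M_\Gamma(Y)$ with no pairs, that is, its Wick ordering in $x$ with $e$ held fixed. A pairing of size $k\geq1$ leaves $m(s-2k)/2+1$ strands. By admissibility it has at most $(mk-1)/2$ loops. After multiplying \eqref{eq:network} by $d^{-ms/4}$, we get
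\begin{equation}\label{eq:self}
\|M_\Gamma(Y)-M_\Gamma^\circ(Y)\|_{L^2}=O(1).
\end{equation}

\medskip\noindent\textit{Step 3.} (Pairings between response and predictor)

For $\Gamma,\Gamma'\in\cG_s$, the product formula gives
\[
M^\circ_\Gamma(Y)\otimes M_{\Gamma'}(X)=\sum_\phi T_\phi,
\]
where $\phi$ runs over injections from subsets $S$ of the vertices of $\Gamma$ into the vertices of $\Gamma'$. Let $k=|S|$, and let $\partial S$ count the edges and legs leaving $S$. There are $m(s-k)+2$ strands. Every loop uses an edge inside $S$, so there are $f\leq(mk-\partial S)/2$ loops. Hence
\begin{equation}\label{eq:cross}
\|T_\phi\|_{L^2}=O(d^{1+f-mk/2})=O(d^{1-\partial S/2}).
\end{equation}
As $\Gamma$ is connected and bridgeless, a nonempty proper $S$ has $\partial S\geq2$, and $\partial S\geq3$ if it contains a root. There are three cases with $S$ nonempty.

(a) If $\partial S\geq3$, then $\|T_\phi\|_{L^2}=O(d^{-1/2})$.

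(b) Suppose $S$ is proper and $\partial S=2$, so that the bound \eqref{eq:cross} is $O(1)$. Split the noise at each vertex into $\xi'$ and $\xi''$. Terms that contain $\xi''$ have $L^2$ norm $o(1)$. In the remaining terms, decouple the Gaussian vertices and apply Lemma \ref{lem:nck}. Each matrix $H_{[I]}$ there is a tensor product over strands. A strand with both ends on the same side contributes $O(\sqrt d)$ to its norm, and a strand from the row side to the column side contributes $O(1)$.

The roots lie outside $S$ and remain connected in $\Gamma-S$, since otherwise the two edges leaving $S$ would be bridges. The first leg is a row index and the second is a column index, so at least one strand changes sides. This gains a factor $d^{-1/2}$ over \eqref{eq:cross}, at the cost of a power of $\log d$. Thus $\E\|T_\phi\|_\op=o(1)$.

(c) Suppose $S$ contains all vertices. If $\phi$ does not map every edge to an edge of the same color, then $f\leq ms/2-2$ and $\|T_\phi\|_\F=O(1/d)$. Otherwise $\phi$ preserves or exchanges the roots.

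If it preserves them, then $\Gamma'=\Gamma$ and $\phi$ is the identity. The entries of $T_\phi$ are $d^{-ms/2}\sum_{\iota,\iota'}\prod_v(\Theta_*)_{\iota(v),\iota'(v)}$. Without the requirement of distinct labels, this matrix is exactly $U_1N_\Gamma U_1^\top$. After expanding $\Theta_*$, an edge with labels $(a,a')$ has weight $d^{-1}(A_{jk})_{aa'}(A_{jl})_{aa'}$. The absolute weights have total mass at most one, and row and column sums at most $\mu^2/d$. Repeated labels therefore contribute $O(1/d)$, and
\[
\|T_\phi-U_1N_\Gamma U_1^\top\|_\F=O(1/d).
\]
If $\phi$ exchanges the roots, then $T_\phi$ is a bounded combination of matrices whose $((a,a'),(b,b'))$ entry is $d^{-1}(A_{1k})_{ab'}(A_{1l})_{ba'}$. These have operator norm $O(1/d)$.

\medskip\noindent\textit{Step 4.} (Near orthogonality of different graphs)

Separating the first root, write $M_\Gamma(X)=d^{-1/2}X_{(1)}R_\Gamma(X)$ with $R_\Gamma\in\R^{d^{m-1}\times d}$. Apply Step 3 with $\Theta_*=I$ and $e=0$. Only the terms of case (c) have nonzero mean, and $\|M\|_\F^2=\vc(I)^\top(M\otimes M)\vc(I)$. Hence
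\begin{equation}\label{eq:size}
\E\|M_\Gamma(X)\|_\F^2=(1+o(1))d.
\end{equation}
The terms in which $\phi$ maps the first root to the first root sum to $d^{-1}\vc(I)\vc(R_\Gamma^\top R_{\Gamma'})^\top$. They fall under (a) or (c) and do not exchange the roots. It follows that
\[
\|R_\Gamma^\top R_{\Gamma'}-1\{\Gamma=\Gamma'\}I\|_{L^2}=O(1).
\]
Place the $R_\Gamma$ side by side to form a matrix $R$, which has more rows than columns for large $d$. Its polar factor $\widetilde R$ has orthonormal columns, and
\begin{equation}\label{eq:polar}
\|R-\widetilde R\|_{L^2}\leq\|R^\top R-I\|_{L^2}=O(1).
\end{equation}

\medskip\noindent\textit{Step 5.} (The unpaired term)

Let $T^\Gamma_\emptyset$ be the term of Step 3 with $\Gamma'=\Gamma$ and $S$ empty. By \eqref{eq:self}, \eqref{eq:size}, Step 3 and Lemma \ref{lem:weak},
\[
\E\|M_\Gamma(Y)\otimes M_\Gamma(X)-U_1N_\Gamma U_1^\top-T^\Gamma_\emptyset\|_\cW=o(1).
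\]
It remains to bound $\E\max_w\|\sum_\Gamma w_\Gamma T^\Gamma_\emptyset\|_\cW$. Write $x=(x^1+x^2+x^3)/\sqrt3$ with independent standard Gaussian $x^i$. Let $Z_\Gamma=M_\Gamma^\circ(\sqrt3\,\Theta_*x^1+e)$, Wick ordered in $x^1$. Then
\[
T^\Gamma_\emptyset=3^{s/2}d^{-1/2}\,\E\big[Z_\Gamma\otimes X^2_{(1)}R_\Gamma(X^3)\bigm|x,e\big].
\]

The matrix $Z_\Gamma$ is multilinear in the entries of $e$. Its second moment is therefore unchanged if $e$ is replaced by Gaussian noise with the same variances. It then becomes the Wick ordering of $M_\Gamma$ at a Gaussian vector with covariance $\Sigma\preceq vI$, where $v=3\|\Theta_*\|_\op^2+\bar\sigma^2\leq C(1+\bar\sigma)^2$. Since $\Sigma^{\otimes s}\preceq v^sI$, \eqref{eq:size} gives $\E\|Z_\Gamma\|_\F^2\leq(1+o(1))v^sd$.

By \eqref{eq:polar}, the matrix $d^{-1/2}X^2_{(1)}(R_\Gamma-\widetilde R_\Gamma)$ has $L^2$ norm $O(1)$. By Lemma \ref{lem:weak}, replacing $R_\Gamma$ with $\widetilde R_\Gamma$ thus costs $O(d^{-1/2})$. The matrices $G_\Gamma=X^2_{(1)}\widetilde R_\Gamma(X^3)$ are independent standard Gaussian matrices, independent of all the $Z_\Gamma$. Jensen's inequality and the last part of Lemma \ref{lem:weak} now yield
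\[
\E\max_w\Big\|\sum_\Gamma w_\Gamma T^\Gamma_\emptyset\Big\|_\cW\leq C(3v)^{s/2}|\cG_s|^{1/2}+o(1).
\]
Divide by $L_s$ and use \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}

Consider mode one and write $U=U_1$. Let $\eta=\max_{s,w}\|H_w-UN_wU^\top\|_\cW$ and $\kappa=C(1+\bar\sigma)D^{-(m-2)/4}$. We can make $\kappa$ as small as we like by enlarging $C_\epsilon$. Proposition \ref{prop:noise} and \eqref{eq:L} give $\E\eta\leq2\kappa^D+o(1)$. So $\eta\leq2m(2\kappa)^D$ with probability at least $1-2^{-D}/m-o(1)$.

Since $\widehat H_w$ is a projection onto a symmetric convex set that contains $UN_wU^\top$,
\[
\|\widehat H_w-UN_wU^\top\|_\F^2\leq\langle H_w-UN_wU^\top,\widehat H_w-UN_wU^\top\rangle\leq2\eta.
\]
The feasible point $P=UU^\top$ has objective at most $\sqrt{2\eta}$. Hence $\|(I-\widehat P)UN_w\|_\op\leq2\sqrt{2\eta}$ for every $w$. Apply Proposition \ref{prop:signal} to $u=U^\top(I-\widehat P)z$ for each unit vector $z$. This gives $\|(I-\widehat P)U\|_\op\leq2c_0^{-D}\sqrt{2\eta}$, and so
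\[
\|\widehat P-UU^\top\|_\F^2\leq2\tr\{U^\top(I-\widehat P)U\}\leq C(2\kappa/c_0^2)^{D/2}\leq\epsilon^2/4
\]
for large $C_\epsilon$. Let $\widehat U$ hold the leading eigenvectors of $\widehat P$. Then $\widehat U\widehat U^\top$ is a nearest rank-$K$ projector to $\widehat P$, whence
\[
\min_{Q\in\mathrm O(K)}\|\widehat U-UQ\|_\F\leq\|\widehat U\widehat U^\top-UU^\top\|_\F\leq\epsilon.
\]
The columns of $\sqrt d\,UQ$ reshape to matrices of operator norm at most $\sqrt K\mu$. Clipping is the projection onto that ball, so it does not increase the error. A union bound over the modes finishes the proof.\qed

\section{Analysis of the Refinement}

Let $\mathbb T$ be the span of all matrices $A_{1k_1}\otimes\cdots\otimes A_{mk_m}$ in which one factor is replaced by an arbitrary matrix.

\begin{lemma}[Uniform Bounds]\label{lem:design}
With probability $1-o(1)$, the following hold for all $S_1,\dots,S_m\in\R^{d\times d}$ and all $W\in\mathbb T$, and also with any two modes in place of the first two. Writing $S=S_1\otimes\cdots\otimes S_m$ and $a(S)=\|S_1\|_\F\|S_2\|_\F\prod_{j\geq3}\|S_j\|_\op$,
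\begin{enumerate}
\item[(a)] $\|Sx\|_2\leq Cd^{m/2-1}a(S)$;
\item[(b)] $|\langle e,Sx\rangle|\leq o(d^{m-1})\,a(S)$;
\item[(c)] $\|Wx\|_2^2=(1+o(1))\|W\|_\F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $m\geq3$, a net argument gives $\|X(u,v,\cdot)\|_2\leq Cd^{m/2-1}$ for all unit $u,v$. Expanding $\|(S_1\otimes S_2\otimes I)x\|_2^2$ in the singular vectors of $S_1$ and $S_2$ proves the claim.

(b) Condition on an $x$ satisfying (a). The form $\langle\xi',Sx\rangle$ is multilinear in the $S_j$, so it suffices to bound it on a product of nets of the unit balls, of size $\exp(Cd^2)$. Hoeffding's inequality gives the bound $Cd^{m/2}(\log d)\,a(S)$. For $\xi''$, use (a) and $\E\|\xi''\|_2^2=o(d^m)$.

(c) The space $\mathbb T$ is an orthogonal sum of at most $mK^{m-1}$ fixed subspaces, in each of which only one factor varies. To see this, let the free factor in mode $j\geq2$ range over the orthogonal complement of the $A_{jk}$. Take $W,W'$ in two such subspaces, with free factors $H,H'$. Since $\|W\|_\F^2=d^{m-1}\|H\|_\F^2$, it suffices to prove
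\[
\E\sup_{\|H\|_\F,\|H'\|_\F\leq1}|\langle Wx,W'x\rangle-\langle W,W'\rangle|\leq Cd^{m/2}.
\]
By decoupling, we may instead bound $\langle Wx^1,W'x^2\rangle$. Below, $\Xi$ is a fixed matrix with $\|\Xi\|_\op\leq C$.

If both free factors are in the same mode, say mode one, then $W^\top W'=H^\top H'\otimes\Xi$. The supremum is at most $\|X^1_{(1)}\Xi X^{2\top}_{(1)}\|_\op$. Conditioning on $X^2$, its mean is at most $C\sqrt d\,\E\|X^2_{(1)}\|_\op\leq Cd^{m/2}$.

If they are in modes one and two, then $W^\top W'=S_1\otimes S_2\otimes\Xi$ with $\|S_1\|_\F,\|S_2\|_\F\leq C$. Let $\lambda_t$ be the $d^{m-2}$ singular values of $\Xi$. The supremum is at most $C\|\sum_t\lambda_tG_t\otimes G_t'\|_\op$ for independent standard Gaussian $d\times d$ matrices $G_t,G'_t$. By Lemma \ref{lem:ht}, its mean is at most $Cd^{m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We work on the event of Lemma \ref{lem:design}. Let $Q_j$ attain the minimum in \eqref{eq:init}.

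\medskip\noindent\textit{Step 1.} (Feasibility)

Represent $\Theta_*$ by the parameter $\vartheta^*$ whose normalized factors in mode $j$ are the columns of $U_j(V_j^{0\top}U_j)^{-1}V_j^{0\top}V_j^0$. This matrix equals $U_j(Q_j+\Delta_j)$ with $\|\Delta_j\|_\F\leq C\epsilon$. So $\vartheta^*$ satisfies the linear constraints and, for small $\epsilon$, the operator norm constraints.

By (b), the noise contributes $o(1)$ to $\mathcal D^0$. By (a), replacing $V_j^0$ with $U_jQ_j$ changes the rest of $\mathcal D^0$ by at most $C\epsilon$. By (c), the result is the core of $\Theta_*$ in the bases $U_jQ_j$, up to $o(1)$. Hence $|\vartheta^*-\vartheta^0|\leq C\epsilon+o(1)$, and $\vartheta^*\in\mathcal B$ once $\epsilon$ is small compared with $r$.

\medskip\noindent\textit{Step 2.} (Curvature)

Put $\Phi(\vartheta)=d^{-m/2}\Theta(\vartheta)x$, $J=\Phi'(\vartheta^*)$ and $\bar e=d^{-m/2}e$. Let $h$ be a direction that preserves the linear constraints. If $V_j^0=U_jQ_j$ for all $j$, then the contributions of the core and of the $m$ modes to $\Theta'(\vartheta^*)h$ are mutually orthogonal. Assumption \ref{as:signal} then gives $d^{-m/2}\|\Theta'(\vartheta^*)h\|_\F\geq|h|/\mu$. In general this bound changes by at most $C\epsilon|h|$. By (c), $\|Jh\|_2\geq c|h|$.

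Each term of a first or second derivative of $\Theta$ varies at most two factors, and the other factors have bounded operator norm on $\mathcal B$. By (a), $\Phi'$ and $\Phi''$ have norm at most $C$ on $\mathcal B$. By (b), $\langle\bar e,\Phi''(\vartheta)[h,h]\rangle=o(1)|h|^2$. Since
\[
\mathcal L''(\vartheta)[h,h]=\|\Phi'(\vartheta)h\|_2^2+\langle\Phi(\vartheta)-\Phi(\vartheta^*)-\bar e,\Phi''(\vartheta)[h,h]\rangle,
\]
we obtain
\begin{equation}\label{eq:hess}
\big|\mathcal L''(\vartheta)[h,h]-\|Jh\|_2^2\big|\leq\{C|\vartheta-\vartheta^*|+o(1)\}\|Jh\|_2^2.
\end{equation}
For a small constant $r$, this proves strong convexity and smoothness.

\medskip\noindent\textit{Step 3.} (Statistical error)

The range of $\Theta'(\vartheta^*)$ does not depend on the bases used to represent $\Theta_*$. The orthogonal projector $\Pi$ onto the range of $J$ therefore depends only on $x$, and its rank is at most $mKd^2+K^m$. Given $x$, the variable $\|\Pi\xi'\|_2^2$ has mean at most this rank and variance $O(d^2\log^2d)$. Also $\E\|\Pi\xi''\|_2^2=o(d^2)$. Thus, with probability $1-o(1)$,
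\[
\|\Pi e\|_2^2\leq(1+o(1))mK\sigma^2d^2.
\]
Let $h=\widehat\vartheta-\vartheta^*$. Optimality gives $\mathcal L'(\widehat\vartheta)h\leq0$, and $\mathcal L'(\vartheta^*)h=-\langle\Pi\bar e,Jh\rangle$. Integrating \eqref{eq:hess} along the segment,
\[
\{1-C|h|-o(1)\}\|Jh\|_2\leq\|\Pi\bar e\|_2.
\]
As $|h|\leq2r$, we first get $|h|\leq C\sigma d^{1-m/2}=o(1)$. A Taylor expansion and (c) then give
\[
\|\widehat\Theta-\Theta_*\|_\F=(1+o(1))\,d^{m/2}\|Jh\|_2\leq(1+o(1))\|\Pi e\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply the estimator to $y/\rho$ with $K=\mu=1$, $\sigma^2=\rho^{-2}-1$ and $2^{-D}\leq\delta$. The factors of $\vartheta^*$ are multiples of the $O_j$, with absolute value of the multiplier close to one. Rescale the factors of $\widehat\vartheta$ to Frobenius norm $\sqrt d$ and use $|h|\leq C\sigma d^{1-m/2}$.
\end{proof}

\section{Lower Bounds}

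\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $\Theta_0$ have a diagonal core with entries $1/(2\sqrt K)$, and let $A_{jk}$ be the $k$th power of the cyclic shift. Add to the $A_{jk}$ independent isotropic Gaussian matrices $\Delta_{jk}$ in the orthogonal complement of $A_{j1},\dots,A_{jK}$. Give them variance $4Kt^2\sigma^2d^{1-m}$ in each direction, where $t$ is a large constant. The resulting sum of $K$ Kronecker products is
\[
\Theta_*=\Theta_0+Z+R,
\]
where $Z$ is linear in the perturbations and $R$ collects the higher-order terms. The matrix $Z$ is isotropic Gaussian with variance $t^2\sigma^2$ in a subspace of $\mathbb T$ of dimension $p=mK(d^2-K)$.

Let $\mathcal E$ be the event that $x$ satisfies Lemma \ref{lem:design}(a) and (c) for $\Theta_0$, and that $\|\Delta_{jk}\|_\op\leq Ct\sigma d^{1-m/2}$ for all $j,k$. It has probability $1-o(1)$. On $\mathcal E$, the matrix $\Theta_*$ satisfies Assumption \ref{as:signal} after orthonormalizing its factors. Moreover $\|R\|_\F+\|Rx\|_2=O(\sigma^2d^{2-m/2})=o(\sigma d)$.

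Consider first the linear model $y=(\Theta_0+Z)x+e$, with $x$ satisfying (c). The posterior of $Z$ is Gaussian with covariance at least $\sigma^2(1+t^{-2}+o(1))^{-1}I_p$. For any estimator $\widetilde\Theta$, let $\mathcal A$ be the event
\[
\|\widetilde\Theta-\Theta_0-Z\|_\F^2\leq(1-\gamma/2)\sigma^2p.
\]
By Anderson's inequality and the lower tail of $\chi^2_p$, this event has probability at most $\exp(-c_\gamma d^2)$ for large $t$.

The actual model shifts the mean of $y$ by $Rx$. On $\mathcal E$, the likelihood ratio given $(x,\Delta)$ has second moment $\exp(\|Rx\|_2^2/\sigma^2)=\exp(o(d^2))$. By the Cauchy--Schwarz inequality, $\mathcal A\cap\mathcal E$ has probability $o(1)$ in the actual model too. On $\mathcal E\setminus\mathcal A$, the error $\|\widetilde\Theta-\Theta_*\|_\F^2$ exceeds $(1-\gamma)mK\sigma^2d^2$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
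Let $\mathcal H_k$ be the $k$th Gaussian chaos on $\R^{d^m}$, and put $O=O_1\otimes\cdots\otimes O_m$. For $g\in\mathcal H_k$, Mehler's formula gives $\E_{\mathsf P}[g(y)\mid x,O]=\rho^kg(Ox)$. Averaging over $O$ is the orthogonal projection $\Pi_k$ onto the invariant part of $\mathcal H_k$. Expand $f$ in products of orthonormal Hermite polynomials in $x$ and in $y$. Only products with equal degrees in $x$ and $y$ can have nonzero mean under $\mathsf P$. By the Cauchy--Schwarz inequality,
\[
(\E_{\mathsf P}f-\E_{\mathsf Q}f)^2\leq\mathrm{Var}_{\mathsf Q}f\cdot\sum_{k=1}^D\rho^{2k}\operatorname{rank}\Pi_k.
\]
The $\mathrm O(d)$-invariant tensors of order $k$ are spanned by the perfect matchings of $[k]$ \citep{weyl}. Hence $\operatorname{rank}\Pi_k$ vanishes for odd $k$. For even $k$, it is at most the number of $m$-tuples of perfect matchings up to relabeling. The first two matchings are determined up to relabeling by a partition of $k/2$, which leaves at most $2^{k/2}$ choices. Each further matching has at most $k^{k/2}$ choices. The sum is therefore at most $\sum_{i\geq1}(2\rho^4D^{m-2})^i\leq2\gamma$.
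\end{proof}

\end{document}
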